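# Voter Priming Campaigns: Short Proofs of Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the priming game of Shaki, Aumann and Kraus, parties spend their budgets to raise the salience of issues, and salience grows linearly with spending. Their main result is that parties maximizing vote share always have a pure equilibrium, computable in time linear in the number of voters, and that two parties have one in which each funds at most one issue. We give a short proof of this result, assuming only, as the model requires, that vote shares are defined. One identity shows that a party is best-responding exactly when it funds only the issues that maximize a simple score. Existence then follows by applying Brouwer's theorem to an explicit map. The two-party equilibrium is read off from a single max-min value, with no fixed point theorem. We also show that an exact pure equilibrium can be found in polynomial time for any fixed number of parties, and that finding one is PPAD-hard when this number is part of the input.

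## 1 Introduction

A campaign can gain votes without changing anyone's opinion of the candidates. It is enough to change which issues voters have in mind when they choose, an effect known as *priming*. Salience is shared by all parties, so money that one party spends on an issue also helps every rival who is strong on it. Is there a way of spending from which no party wishes to depart, and can it be computed?

Shaki, Aumann and Kraus (2025), henceforth SAK, answer both questions positively for *parliamentary* elections, in which each party maximizes its share of the votes. Their argument compares investments along line segments and, for two parties, follows a sequence of better responses. We show that neither step is needed. A party whose current share is $t$ should value each issue by the votes it brings to the party, minus $t$ times the votes it brings to all parties together. The equilibrium results follow from this rule in a few lines each.

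### 1.1 Summary of Results

We work in the model of SAK, with $n$ issues, linear salience and well-defined vote shares. We prove the three parts of their main result on parliamentary elections.

1. A pure equilibrium exists, for any number of candidates and any budgets (Theorem 1; their Theorem 4).
2. It can be computed by one pass over the voters, followed by linear programs whose dimensions do not depend on the number of voters (Theorem 2; their Algorithm 1).
3. Two candidates have a pure equilibrium in which each funds at most one issue. It is found by one pass over the voters and $O(n^2)$ further operations (Theorem 3; their Theorem 5).

We supply our own algorithms for parts 2 and 3. The equilibrium of part 3 also serves for all three *presidential* utilities of SAK (Corollary 1). Table 1 compares the arguments. Ours uses no statement from SAK. Its only outside ingredients are Brouwer's theorem and, for part 2, linear programming.

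| Step | SAK | This paper |
|---|---|---|
| Best responses | Derivative along segments, a perturbation lemma, induction on the support | One linear identity |
| Existence | Fixed point of the best-response correspondence | Fixed point of an explicit continuous map |
| Computation | All supports, exponentially many in $n$ | At most $2n+1$ sets of issues per candidate |
| Two candidates | A four-issue exchange lemma, then induction along better responses | One max-min value and two inequalities |

*Table 1: The two proofs, step by step.*

A separate result, not used in the proof, concerns its limits. Parliamentary games with one voter already contain all two-action polymatrix games (Proposition 1). Hence any proof of part 1 also yields Nash's theorem for those games, and finding an exact pure equilibrium is PPAD-hard when the number of candidates is unbounded.

### 1.2 Related Work

Lu et al. (2019) and Estornell et al. (2020) study a single agent who manipulates issue salience. Denter (2020) studies two campaigns that both prime and persuade. The game considered here is due to SAK, as are the results we reprove and the idea of aggregating the voters in advance. Their paper is the closest earlier work, and we know of no later proof of its results.

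Replacing a ratio $N/T$ by the difference $N-tT$ is the classical parametric method of fractional programming (Isbell and Marlow 1956; Jagannathan 1966; Dinkelbach 1967). Our Lemma 1 is that method applied to a vote share. Schroeder (1970) solves zero-sum ratio games parametrically, in mixed strategies. The fact behind Theorem 3 is that a matrix with entries $(a_i+b_j)/(c_i+d_j)$ and positive denominators has a pure saddle point. We recall this as a textbook exercise, although we could not confirm a reference, and we claim no novelty for it.

For existence alone there is a standard shortcut. Contrary to a remark in SAK, vote shares are quasi-concave, being ratios of affine functions with positive denominator. The equilibrium theorem of Debreu (1952), Fan (1952) and Glicksberg (1952) therefore applies. That route leaves the work to a general theorem, whose usual proof needs convex best-response sets, a closed-graph argument and Kakutani's theorem. It also gives neither an algorithm nor single-issue investments. We instead follow Nash (1951) in writing down a continuous map whose fixed points are equilibria. Our map is a variant of his, chosen so that its fixed points can be identified without calculation.

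## 2 Model

There are finite sets $V$ of voters and $C$ of candidates, and issues $1,\dots,n$. Voter $v$ gives candidate $c$ a quality score $q_i^v(c)\ge0$ on issue $i$, with $\sum_c q_i^v(c)\le1$. The voter's initial saliences $s_i^v(0)\ge0$ sum to $1$. Each unit of money spent on issue $i$ raises its salience by $\rho_i\ge0$.

Candidate $c$ has a budget $W^c\ge0$. As in SAK, unspent money is recorded as spent on a dummy issue $0$, whose qualities, initial saliences and $\rho_0$ are all zero. Put $I=\{0,\dots,n\}$. An *investment* of $c$ is a vector $\mathbf w^c\in\mathbb R^I_{\ge0}$ with coordinates summing to $W^c$. It is *focused* if at most one coordinate is positive. A *profile* is a tuple $\mathbf w=(\mathbf w^c)_{c\in C}$ of investments, and $w_i=\sum_c w_i^c$ is the total spent on issue $i$.

The expected number of votes of $c$, and its share of the votes, are

$$
p(c,\mathbf w)=\sum_{v\in V}\sum_{i\in I}q_i^v(c)\,\frac{s_i^v(0)+\rho_iw_i}{1+\sum_j\rho_jw_j},
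\qquad
r(c,\mathbf w)=\frac{p(c,\mathbf w)}{\sum_{d\in C}p(d,\mathbf w)}.
$$

For the game to be defined, the last denominator must be positive at every profile. We assume this throughout.

**Parliamentary Elections.** The utility of $c$ is $r(c,\mathbf w)$.

**Presidential Elections.** Let $\nu$ be $1/k$ if $c$ is one of exactly $k$ candidates with the most votes, and $0$ otherwise. For a constant $K\ge|C|$, the three utilities of $c$ are $u_{ind}=\nu$, $u_{plus}=K\nu+r$ and $u_{max}=\max(K\nu,r)$.

**The Priming Game.** A *pure equilibrium* is a profile at which no candidate gains by changing its own investment. A randomized deviation averages pure ones, so it cannot gain either.

### 2.1 Simplifications

The factor $1+\sum_j\rho_jw_j$ is common to all voters and candidates, so it cancels from the shares. Define

$$
B^c=\sum_{v}\sum_i q_i^v(c)\,s_i^v(0),\qquad A_i^c=\rho_i\sum_v q_i^v(c),
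$$

and let $B^*=\sum_cB^c$ and $A_i^*=\sum_cA_i^c$. Then $r(c,\mathbf w)=N^c(\mathbf w)/T(\mathbf w)$, where

$$
N^c(\mathbf w)=B^c+\sum_iA_i^cw_i,\qquad T(\mathbf w)=B^*+\sum_iA_i^*w_i>0 .
$$

These coefficients are computed in one pass over the voters, using $O(|V||C|n)$ arithmetic operations. The voters play no further role.

## 3 Parliamentary Elections

### 3.1 Best Response Strategies

**Definition.** The *score* of issue $i$ for candidate $c$ at share $t$ is

$$
g_i^c(t)=A_i^c-tA_i^*.
$$

Let $J^c(t)\subseteq I$ be the set of issues with the highest score.

**Lemma 1.** *Let $\mathbf w$ be a profile and $t=r(c,\mathbf w)$. Then $\mathbf w^c$ is a best response to the other investments if and only if every issue with $w_i^c>0$ belongs to $J^c(t)$.*

*Proof.* Let $\mathbf w'$ be obtained by replacing $\mathbf w^c$ with an investment $\mathbf y$. Since $N^c(\mathbf w)-tT(\mathbf w)=0$,

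$$
T(\mathbf w')\,\bigl(r(c,\mathbf w')-t\bigr)=N^c(\mathbf w')-tT(\mathbf w')=\sum_i g_i^c(t)\,(y_i-w_i^c).
$$

As $T(\mathbf w')>0$, no deviation gains exactly when $\mathbf w^c$ maximizes $\sum_i g_i^c(t)y_i$ over all investments $\mathbf y$. This holds exactly when all the money is on issues with the highest score. ∎

### 3.2 Nash Equilibrium

We use Brouwer's theorem: *a continuous map from a nonempty compact convex subset of a Euclidean space to itself has a fixed point.*

**Theorem 1.** *Every parliamentary priming game has a pure equilibrium.*

*Proof.* Let each candidate withdraw money from its lower-scoring issues and spread the proceeds evenly over all issues. Precisely, given a profile $\mathbf w$, put $t_c=r(c,\mathbf w)$ and

$$
\ell_i^c=\min\Bigl\{w_i^c,\ \max_j g_j^c(t_c)-g_i^c(t_c)\Bigr\},
\qquad
\Phi(\mathbf w)_i^c=w_i^c-\ell_i^c+\frac1{|I|}\sum_j\ell_j^c .
$$

The map $\Phi$ is continuous. It sends profiles to profiles, since $0\le\ell_i^c\le w_i^c$ and each candidate's total is unchanged. The profiles form a nonempty compact convex set, so $\Phi$ has a fixed point.

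At a fixed point, the withdrawals $\ell_i^c$ of a candidate all equal their average. The withdrawal from a highest-scoring issue is $0$, so all of them are $0$. Thus every issue has either $w_i^c=0$ or the highest score. By Lemma 1, the profile is an equilibrium. ∎

**Finding the Equilibrium.** Once the sets of highest-scoring issues are guessed, the condition of Lemma 1 is linear.

> **Algorithm 1.** For each $c$, list the distinct sets $J^c(t)$, $t\in\mathbb R$. For each choice of one listed set $J^c$ per candidate, look for a profile $\mathbf w$ with $w_i^c=0$ for $i\notin J^c$ and
>
> $$(A_i^c-A_j^c)\,T(\mathbf w)\ \ge\ (A_i^*-A_j^*)\,N^c(\mathbf w)\qquad(c\in C,\ i\in J^c,\ j\in I).\tag{1}$$
>
> Return the first profile found.

**Theorem 2.** *Algorithm 1 returns a pure equilibrium of the parliamentary game. After the pass over the voters, it solves at most $(2n+1)^{|C|}$ linear programs, each with $|C|(n+1)$ variables and $O(|C|n^2)$ constraints. For fixed $n$ and $|C|$, it takes $O(|V|)$ arithmetic operations. For rational input and fixed $|C|$, it can be run in polynomial time.*

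*Proof.* The constraints are linear because $N^c$ and $T$ are affine. After division by $T(\mathbf w)$, condition (1) says that $J^c\subseteq J^c(r(c,\mathbf w))$. By Lemma 1, every solution is an equilibrium. Conversely, the equilibrium of Theorem 1 is a solution for the choice $J^c=J^c(r(c,\mathbf w))$.

The maximum of the $n+1$ lines $g_i^c(t)$ has at most $n$ breakpoints, and $J^c(t)$ is constant on each open interval they cut out. So each list has at most $2n+1$ members. It is found in polynomial time by evaluating $J^c$ at the crossings of the lines and at one point of each remaining interval.

The time bounds follow. A linear program of fixed size takes a bounded number of arithmetic operations, and rational linear programs are solvable in polynomial time (Khachiyan 1979). ∎

The dependence on $|C|$ is unlikely to be made polynomial, as the following shows. Its proof is in the Appendix and is not needed elsewhere.

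**Proposition 1.** *From an $m$-player two-action polymatrix game with rational payoffs, one can construct in polynomial time a parliamentary game with one voter and $m+1$ candidates whose pure equilibria correspond to the mixed equilibria of the given game. In particular, finding an exact pure equilibrium is PPAD-hard when the number of candidates is part of the input.*

### 3.3 Two Candidates

Let $C=\{c,d\}$. Write $\mathbf w(i,j)$ for the profile in which $c$ puts its whole budget on $i\in I$ and $d$ puts its whole budget on $j\in I$. Let $u_{ij}=r(c,\mathbf w(i,j))$.

> **Algorithm 2.** Compute $t=\max_i\min_j u_{ij}$. Choose an issue $i^*$ maximizing $g_i^c(t)$ and an issue $j^*$ minimizing $g_j^c(t)$. Return $\mathbf w(i^*,j^*)$.

**Theorem 3.** *Every two-candidate parliamentary game has a pure equilibrium with focused investments. Algorithm 2 finds one with $O(n^2)$ arithmetic operations after the pass over the voters.*

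*Proof.* The difference $u_{ij}-t$ has the same sign as

$$
h_{ij}=T(\mathbf w(i,j))\,(u_{ij}-t)=B^c-tB^*+W^cg_i^c(t)+W^dg_j^c(t).
$$

By the definition of $t$, some row $i$ has all its entries $u_{ij}\ge t$, and row $i^*$ has some entry $u_{i^*j}\le t$. For this $i$ and this $j$, the choice of $i^*$ and $j^*$ gives

$$
0\le h_{ij^*}\le h_{i^*j^*}\le h_{i^*j}\le0 .
$$

Hence the shares of $c$ and $d$ at $\mathbf w(i^*,j^*)$ are $t$ and $1-t$. We have $i^*\in J^c(t)$ by choice. Since $A^c_k+A^d_k=A^*_k$, we have $g_k^d(1-t)=-g_k^c(t)$ for every issue $k$, so $j^*\in J^d(1-t)$. By Lemma 1, the profile is an equilibrium against all deviations, focused or not. Each of the $(n+1)^2$ entries $u_{ij}$ takes a constant number of operations. ∎

The total cost is $O(n|V|+n^2)$. This is the bound $O(|V|+|I|^2)$ of SAK, who count the processing of one voter as one step.

## 4 Presidential Elections

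With two candidates, the same equilibrium also serves when the aim is to win.

**Corollary 1.** *For two candidates, Algorithm 2 returns a pure equilibrium with focused investments under each of $u_{ind}$, $u_{plus}$ and $u_{max}$.*

*Proof.* Here $\nu$ is $0$, $1/2$ or $1$ according as the candidate's share is below, equal to or above $1/2$. All three utilities are therefore nondecreasing functions of the candidate's own share. By Theorem 3, no deviation raises that share. ∎

## 5 Conclusions and Discussion

The parliamentary priming game is simple for one reason: a candidate can check that it is best-responding knowing only its own share. This gives the map in Theorem 1 and the short lists in Theorem 2. With two candidates the scores are opposite, so a single number determines an equilibrium.

The argument depends on shares being ratios of affine functions, and it does not cover diminishing returns to spending. It also does not address presidential elections with three or more candidates. There, SAK give counterexamples for $u_{plus}$ and $u_{max}$ and leave existence for $u_{ind}$ open.

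## Appendix

### Proof of Proposition 1

**The given game.** In a two-action polymatrix game, let $y_c$ be the probability that player $c\in\{1,\dots,m\}$ plays action $1$. The advantage of action $1$ over action $0$ has the form

$$
D_c(\mathbf y)=M_{c0}+\sum_{d=1}^mM_{cd}\,y_d,\qquad M_{cc}=0 .
$$

The vector $\mathbf y$ is an equilibrium exactly when, for all $c$, $D_c>0$ implies $y_c=1$ and $D_c<0$ implies $y_c=0$. Add a row $M_{0d}=-\sum_{c\ge1}M_{cd}$ for $0\le d\le m$, and define $D_0$ by the same sum, so that $\sum_{c=0}^m D_c=0$. Scale $M$ by a positive constant so that all $|M_{cd}|\le1$.

**The election.** Take candidates $0,\dots,m$ and put $k=m+1$. Candidate $0$ has budget $0$, and the others have budget $1$. Take issues $(d,s)$ for $1\le d\le m$ and $s\in\{0,1\}$. With $[\cdot]$ denoting an indicator, set

$$
A^c_{(d,s)}=2[c=d]+s(1-M_{cd}),\qquad B^c=2[c=0]+1-M_{c0}.
$$

These numbers are nonnegative, and $A^*_{(d,s)}=2+sk$ and $B^*=2+k$.

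One voter realizes them. Give each issue $i=(d,s)$ initial salience $0$, rate $\rho_i=A_i^*/B^*$ and qualities $q_i(c)=A_i^c/A_i^*$. Add one issue $b$ with initial salience $1$, rate $0$ and qualities $q_b(c)=B^c/B^*$. The resulting coefficients are those above divided by $B^*$, which changes neither the shares nor the sets $J^c(t)$. Issues $0$ and $b$ have score $0$.

**Its equilibria.** Fix $c\ge1$ and a profile. The share $t$ of $c$ is below $1$, because $B^0>0$. Its scores are

$$
g^c_{(d,s)}(t)=2([c=d]-t)+s(1-M_{cd}-kt).
$$

Issue $(c,0)$ has positive score, so it beats issues $0$ and $b$. For $d\ne c$, issue $(c,s)$ beats $(d,s)$ by $2+sM_{cd}>0$. By Lemma 1, in any equilibrium each $c\ge1$ puts some amount $y_c$ on $(c,1)$ and $1-y_c$ on $(c,0)$.

At any profile of this form, with $Y=\sum_d y_d$, we have $N^c=3+Y-D_c(\mathbf y)$ for all $0\le c\le m$. Hence $T=k(3+Y)$, and for $c\ge1$,

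$$
g^c_{(c,1)}(t)-g^c_{(c,0)}(t)=1-kt=\frac{D_c(\mathbf y)}{3+Y}.
$$

By Lemma 1, the profile is an equilibrium exactly when $\mathbf y$ is an equilibrium of the polymatrix game.

Deligkas et al. (2022) prove that, for every $\varepsilon<1/3$, finding an $\varepsilon$-well-supported equilibrium of a two-action polymatrix game with normalized payoffs is PPAD-hard. An exact equilibrium is $\varepsilon$-well-supported, so the hardness claim follows. ∎
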